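# $L_q$-Risk Bounds Are Equivalent to Shift Stability in Proper Learning with Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditions such as $L_q$-stability are known to be sufficient for exponential risk bounds with unbounded losses. We look for a condition that is also necessary. Consider any non-negative loss and a learner that competes with the best model in its own output set, with randomized outputs scored by their average loss. For $N$ samples and $1\le q\le N/12$, we prove that two minimax quantities agree up to universal constants. One is the $L_q$-norm of the excess risk. The other is the *expected* excess risk when the training and test distributions may differ by $q/N$ in squared Hellinger distance. The equivalence extends to distribution-dependent rates that are concave in one moment of the data, and a black-box resampling procedure realizes it.

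We derive two consequences. For compact problems with lower semicontinuous losses on countable data spaces, the minimax $L_q$-risk exceeds the minimax expected risk plus Le Cam's two-point bound by at most a factor $O(\log N)$, and this factor can be necessary. For $\alpha$-exp-concave, lower semicontinuous losses on a compact convex subset of $\mathbb R^d$, with no boundedness or Lipschitz condition, the worst-case $L_q$-risk has order $(d+q\log(2d))/(\alpha N)$ when $N\ge d$.

## 1 Introduction

A bound on the expected risk says little about a single run of a learning algorithm. Much of learning theory therefore seeks bounds that fail with exponentially small probability. Algorithmic stability is a main tool for this purpose (Bousquet & Elisseeff, 2002; Feldman & Vondrák, 2019; Bousquet et al., 2020). For uniformly stable algorithms with bounded losses, the optimal tail is now known (Nguyen-Cung & Nguyen, 2026a;b; Dewasurendra, 2026).

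Unbounded losses are less well understood. Celisse & Guedj (2016) introduced the distribution-dependent notion of $L_q$-stability to handle them. Yuan & Li (2023) showed that it yields bounds of the same form as those of Bousquet et al. (2020). These results give sufficient conditions for a given algorithm. They do not determine which tails are achievable in a given learning problem. This leads to the following question:

> *Is there a notion of stability that is both necessary and sufficient for exponential risk bounds with unbounded losses, with no loss in the rate?*

We show that there is one. It concerns perturbations of the distribution, and it only needs to hold in expectation. An $L_q$-bound on the excess risk is achievable exactly when the same bound is achievable in expectation under shifts of squared Hellinger size $q/N$.

**Notation.** We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, $Pf=\int f\,dP$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The point mass at $z$ is $\delta_z$. A sample that appears in place of a distribution stands for its empirical distribution. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve universal constants only.

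### 1.1 Setup and Prior Results

**Problem setup.** Let $\ell:\mathcal W\times\mathcal Z\to[0,\infty]$ be a measurable loss. Fix a model $w_0$ whose loss is finite everywhere, and a measurable weight $\psi:\mathcal Z\to[0,\infty)$. Let $\mathcal P$ be the set of all distributions under which $\ell(w_0;\cdot)$ and $\psi$ are integrable. For $P\in\mathcal P$, put

$$R_P(w)=P\ell(w;\cdot),\qquad R_P^*=\inf_{w\in\mathcal W}R_P(w),\qquad \mathcal E_P(w)=R_P(w)-R_P^*.$$

We assume that the infima $\inf_w\sum_i y_i\ell(w;z_i)$ are measurable in the weights and the data.

A *hypothesis* is a probability distribution on $\mathcal W$, and its loss is the average loss. An algorithm $A$ is a measurable map from samples to hypotheses. For a convex, lower semicontinuous loss on a compact convex subset of $\mathbb R^d$, replacing a hypothesis by its mean gives a single model with no larger loss.

A *rate* is a functional $\Gamma(P)=g(P\psi)$, where $g:[0,\infty)\to[0,\infty)$ is continuous and concave. A constant $g$ gives a distribution-free guarantee. Other choices give rates such as $\mathbb E[Y^2]/N$ or $\sqrt{\mathbb E[G(Z)^2]/N}$.

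By Markov's inequality, the bound $\|\mathcal E_P(A(S))\|_q\le\Gamma(P)$ implies that $\mathcal E_P(A(S))\le e\Gamma(P)$ with probability at least $1-e^{-q}$. Thus $q$ plays the role of $\log(1/\delta)$. The minimax $L_q$-risk is

$$\varepsilon_q(N)=\inf_A\sup_{P\in\mathcal P}\|\mathcal E_P(A(S))\|_q,\qquad S\sim P^N .$$

**Sufficient conditions.** An algorithm has $L_q$-stability $\gamma_q$ if replacing one training point changes its loss by at most $\gamma_q$ in $L_q$-norm. For empirical minimizers, Yuan & Li (2023) obtain

$$\|\mathcal E_P(A(S))\|_q\lesssim q\gamma_q\log N+\frac{Kq}{N}. \tag{1}$$

Here $K$ comes from a Bernstein condition and a bound on the loss, or from quadratic growth and a Lipschitz condition. This extends the result of Klochkov & Zhivotovskiy (2021) for uniform stability.

**Necessary conditions.** Clearly $\varepsilon_q(N)\ge\varepsilon_1(N)$. A second obstruction comes from testing. Define

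$$\Delta(P,Q)=\inf_w\{\mathcal E_P(w)+\mathcal E_Q(w)\},\qquad \omega(t)=\sup_{P,Q\in\mathcal P:\ H^2(P,Q)\le t}\Delta(P,Q).$$

Le Cam's two-point method gives $\varepsilon_q(N)\gtrsim\omega(q/N)$ for $q\le N$; see Donoho & Liu (1991) and Ma et al. (2024) for this method. These two obstructions do not explain all known rates. For estimating a distribution on $d$ symbols in relative entropy, Mourtada (2025) found the high-probability rate $(d+\log d\,\log(1/\delta))/N$. Neither obstruction produces the factor $\log d$.

### 1.2 Our Contribution

All results below are for the setup of Section 1.1 and for $1\le q\le N/12$.

- In Section 2, Theorem 1 shows that a rate is achievable in $L_q$-norm if and only if it is achievable in expectation under Hellinger shifts, up to universal constants. It further reduces shift stability to two tests: the two-point bound, and the expected risk when one atom of the test distribution is withheld from training.

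- Also in Section 2, Theorem 2 compares the $L_q$-risk with the classical lower bounds. For compact problems with lower semicontinuous losses on countable data spaces,
$$\varepsilon_1(N)+\omega(q/N)\ \lesssim\ \varepsilon_q(N)\ \lesssim\ \varepsilon_1(N)+\omega(q/N)\log N .$$
The logarithm cannot be removed.

- In Section 3, Theorem 3 gives the bound $(d+q\log(2d))/(\alpha N)$ for $\alpha$-exp-concave, lower semicontinuous losses on compact convex subsets of $\mathbb R^d$. It is optimal in the worst case for $N\ge d$.

## 2 A Characterization of Exponential Risk Bounds

Throughout, we write

$$t=q/N,\qquad s=t/2 .$$

### 2.1 Shift Stability Is Necessary and Sufficient

**Definition 1** (Shift stability). *An algorithm $A$ is $(t,\Gamma)$-shift stable if*

$$\mathbb E_{S\sim Q^N}\,\mathcal E_P(A(S))\le\Gamma(P)+\Gamma(Q)\quad\text{for all }P,Q\in\mathcal P\text{ with }H^2(P,Q)\le t .$$

For a distribution $Q$, let $\bar A(Q)$ be the average of the hypotheses $A(S)$ over i.i.d. inputs $S$ from $Q$, of the size that $A$ requires. If $T$ is a sample, then $\bar A(T)$ is the bagged version of $A$ (Breiman, 1996).

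> **Algorithm 1: Trimmed and validated bagging**
>
> **Input:** a sample $S$ of size $N$, an algorithm $A$ for $N$ samples, the weight $\psi$, and $q$.
>
> 1. Choose $k\in\{\lceil4q\rceil,\lceil4q\rceil+1\}$ so that $N-k=2n$ is even.
> 2. Delete the $k$ points with the largest values of $\psi$, breaking ties at random. Call the remaining sample $S_0$.
> 3. Draw $k$ independent uniform splits $(T_j,V_j)$ of $S_0$ into two halves.
>
> **Output:** the hypothesis $\bar A(T_j)$ for which $\mathcal E_{V_j}(\bar A(T_j))$ is smallest.

Our main result is proved in Appendix B.1.

**Theorem 1.** *Let $1\le q\le N/12$ and let $\Gamma$ be a rate. If one of the following statements holds, then the other two hold with $\Gamma$ multiplied by a universal constant.*

*(a) Some algorithm $A$ satisfies $\|\mathcal E_P(A(S))\|_q\le\Gamma(P)$ for all $P\in\mathcal P$, where $S\sim P^N$.*

*(b) Some algorithm $A$ is $(t,\Gamma)$-shift stable.*

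*(c) Some algorithm $A$ satisfies*

$$\mathbb E_{S\sim Q^N}\,\mathcal E_P(A(S))\le\Gamma(P)\quad\text{whenever }P=(1-s)Q+s\delta_z,\ Q\in\mathcal P,\ z\in\mathcal Z, \tag{2}$$

*and the problem satisfies*

$$\Delta(P,Q)\le\Gamma(P)+\Gamma(Q)\quad\text{whenever }P,Q\in\mathcal P,\ H^2(P,Q)\le t. \tag{3}$$

*Every algorithm that satisfies (a) itself satisfies (b) and (c), up to the constant. If $A$ satisfies (b) or (c), then Algorithm 1 applied to $A$ satisfies (a), up to the constant.*

**Remark 1.** Taking $\Gamma$ constant gives

$$\varepsilon_q(N)\ \asymp\ \inf_A\sup_{H^2(P,Q)\le q/N}\mathbb E_{S\sim Q^N}\mathcal E_P(A(S))\ \asymp\ \mu_q(N)+\omega(q/N),$$

where

$$\mu_q(N)=\inf_A\sup_{Q,z}\ \mathbb E_{S\sim Q^N}\,\mathcal E_{(1-s)Q+s\delta_z}(A(S))$$

is the *missing-point risk*. No range, curvature, Lipschitz constant or dimension enters the constants.

**Remark 2.** For losses in $[0,M]$ we have $\varepsilon_1(N)\le\mu_q(N)\le\varepsilon_1(N)+sM$. The missing-point risk can therefore differ substantially from the expected risk only when $Mq/N$ is large by comparison, or when the loss is unbounded.

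Distribution-dependent rates let Theorem 1 handle heavy tails.

**Corollary 1.** *Let $1\le q\le N/12$. Suppose that $|\ell(w;z)-\ell(w';z)|\le G(z)$ for all $w,w',z$, and let $\psi=G^2$. If $\mathbb E\,\mathcal E_P(A(S))\le\epsilon\sqrt{PG^2}$ for all $P\in\mathcal P$, then the output $\hat w$ of Algorithm 1 satisfies*

$$\|\mathcal E_P(\hat w)\|_q\lesssim\Big(\epsilon+\sqrt{q/N}\Big)\sqrt{PG^2}\quad\text{for all }P\in\mathcal P .$$

**Remark 3.** The expected excess risk is at most the expected optimization error plus the $L_1$-stability $\gamma_1$ at the replaced point. Corollary 1 can thus be applied using $\gamma_1$ and a second moment, whereas (1) needs $\gamma_q$. In exchange, we modify the algorithm and require its guarantee for every $P\in\mathcal P$.

### 2.2 The Gap to the Classical Lower Bounds

The next theorem bounds the effect of a missing point without any bound on the loss. It is proved in Appendix B.3.

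**Theorem 2.** *Suppose that $\mathcal Z$ is countable, $\mathcal W$ is a compact metric space, and $\ell(\cdot\,;z)$ is lower semicontinuous for each $z$. For $1\le q\le N/12$,*

$$\varepsilon_1(N)+\omega(q/N)\ \lesssim\ \varepsilon_q(N)\ \lesssim\ \varepsilon_1(N)+\omega(q/N)\log N .$$

*For every $N\ge144$, there is such a problem with $\varepsilon_q(N)\gtrsim(\varepsilon_1(N)+\omega(q/N))\log N$ at $q=\lfloor\sqrt N\rfloor$.*

**Remark 4.** Compactness cannot simply be dropped here, although Theorem 1 does not need it. Take $\mathcal Z=\mathcal W=\mathbb N$ and $\ell(w;z)=1\{z>w\}$. Then $\omega\equiv0$, and the sample maximum gives $\varepsilon_1(N)\le1/(N+1)$. However, the loss of every hypothesis tends to $1$ as $z\to\infty$. Hence $\varepsilon_q(N)\gtrsim\mu_q(N)\ge q/(2N)$.

## 3 Application to Unbounded Exp-Concave Losses

**Assumption 1.** *The set $\mathcal W\subset\mathbb R^d$ is compact and convex. For some $\alpha>0$ and every $z$, the function $w\mapsto e^{-\alpha\ell(w;z)}$ is concave and upper semicontinuous.*

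The main examples have the form $\ell(w;z)=-\log\langle w,z\rangle$, with $z$ scaled so that the loss is non-negative. They include portfolio selection, the estimation of mixture weights, and likelihood-based quantum state estimation. These losses are neither bounded nor Lipschitz.

The general high-probability bounds of Mehta (2017), van der Hoeven et al. (2023) and Puchkin & Zhivotovskiy (2023) use boundedness or Lipschitz conditions. Without such conditions, sharp results were obtained for discrete distributions by Mourtada (2025) and for well-specified mixtures by Compton et al. (2026). Theorem 1 reduces the general case to a calculation in expectation, which is given in Appendix C.

**Theorem 3.** *Under Assumption 1, for $1\le q\le N/12$, there is a deterministic algorithm with output $\hat w\in\mathcal W$ such that*

$$\|\mathcal E_P(\hat w)\|_q\lesssim\frac{d+q\log(2d)}{\alpha N}\quad\text{for all }P\in\mathcal P .$$

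*For every $\alpha>0$ and $1\le d\le N$, some problem satisfying Assumption 1 has $\varepsilon_q(N)$ of this order.*

**Remark 5.** For a given $\delta\in[e^{-N/12},e^{-1}]$, this yields

$$\mathcal E_P(\hat w)\lesssim\frac{d+\log(2d)\log(1/\delta)}{\alpha N}$$

with probability at least $1-\delta$. The model may be misspecified, and there is no $\log N$ factor.

## 4 Conclusion

In proper learning with arbitrary non-negative losses, an $L_q$-risk bound is achievable precisely when the same bound is achievable in expectation under Hellinger shifts of size $q/N$, up to universal constants and for $q\le N/12$.

The result concerns the excess risk, and it does not bound the generalization gap of a given algorithm. Algorithm 1 depends on $q$, and we make no claim about its running time. For nonconvex losses its output is a mixture of models. We do not know whether $\log N$ in Theorem 2 can be replaced by $\log(2q)$.

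## References

- Abou-Moustafa, K. and Szepesvári, C. An exponential Efron-Stein inequality for $L_q$ stable learning rules. *ALT*, 2019.
- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- Breiman, L. Bagging predictors. *Machine Learning*, 1996.
- Celisse, A. and Guedj, B. Stability revisited: new generalisation bounds for the leave-one-out. arXiv:1608.06412, 2016.
- Chakraborty, A., Luo, Y. and Barber, R. F. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
- Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. Ratio covers of convex sets and optimal mixture density estimation. Preprint, 2026.
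- Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.
- Dewasurendra, P. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
- Dughmi, S., Kalayci, Y. H. and York, G. Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.
- Feldman, V. and Vondrák, J. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- Han, Y., Jiao, J. and Weissman, T. Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inf. Theory*, 2015.
- Hazan, E., Agarwal, A. and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. High-probability risk bounds via sequential predictors. Preprint, 2023.
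- Klochkov, Y. and Zhivotovskiy, N. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.
- Larsen, K. G. Bagging is an optimal PAC learner. *COLT*, 2023.
- Lugosi, G. and Mendelson, S. Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*, 2021.
- Ma, T., Verchand, K. A. and Samworth, R. J. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
- Mehta, N. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.
- Mourtada, J. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint, 2025.
- Nguyen-Cung, T. and Nguyen, B. T. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
- Nguyen-Cung, T. and Nguyen, B. T. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026b.
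- Puchkin, N. and Zhivotovskiy, N. Exploring local norms in exp-concave statistical learning. *COLT*, 2023.
- Rubin, D. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.
- Soloff, J. A., Barber, R. F. and Willett, R. Bagging provides assumption-free stability. *JMLR*, 2024.
- Tibshirani, R. and Knight, K. Model search by bootstrap "bumping". *J. Comput. Graph. Stat.*, 1999.
- Van Parys, B., Mohajerin Esfahani, P. and Kuhn, D. From data to decisions: distributionally robust optimization is optimal. *Management Science*, 2021.
- Yuan, X.-T. and Li, P. Boosting the confidence of generalization for $L_2$-stable randomized learning algorithms. arXiv:2206.03834, 2022.
- Yuan, X.-T. and Li, P. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*, 2023.

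## A Preliminaries

**Two-point gaps.** By definition, $\Delta(P,Q)=2R^*_{(P+Q)/2}-R_P^*-R_Q^*$. Hence every hypothesis $w$ satisfies

$$\mathcal E_P(w)+\mathcal E_Q(w)=2\mathcal E_{(P+Q)/2}(w)+\Delta(P,Q). \tag{4}$$

Let $P_x=(1-x)P+xQ$. Joint convexity of $H^2$ gives

$$H^2(P_x,P_y)\le|x-y|\,H^2(P,Q). \tag{5}$$

For an integer $K\ge1$, summation by parts gives

$$\Delta(P,Q)=\sum_{j=1}^{2K-1}\min(j,2K-j)\,\Delta\big(P_{\frac{j-1}{2K}},P_{\frac{j+1}{2K}}\big)\le K^2\sup_{|x-y|=1/K}\Delta(P_x,P_y). \tag{6}$$

**Tails and moments.** Call $Y\ge0$ *light-tailed* if $\mathbb P(Y>Cx^4)\le e^{-xq}$ for all $x\ge1$. Then $Y$ is stochastically dominated by $C(1+X/q)^4$, where $X$ is standard exponential. Therefore $\|Y\|_{2q}\lesssim1$. Integration also shows that, for $k\ge4q$,

$$\mathbb P(Y>y)\le y^{-k}\ \text{ for all }y\ge1\quad\Longrightarrow\quad\mathbb EY^{2q}\le\frac{k}{k-2q}\le2. \tag{7}$$

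The first lemma turns an expected risk bound into a leave-one-out bound that holds for every sample.

**Lemma 1.** *Let $A$ use $m$ samples, and suppose that $\mathcal E_Q(\bar A(Q))\le Q\psi$ for all finitely supported $Q$. Let $U=(z_1,\dots,z_n)$ with $n\ge\max(2,m/4)$, and let $U^{-i}$ be $U$ without its $i$-th point. Then*

$$\frac1n\sum_{i=1}^n\ell(\bar A(U^{-i});z_i)\le R_U^*+C\,U\psi .$$

*Proof.* For $y\in[0,\infty)^n$, put $|y|=\sum_iy_i$ and

$$\Phi(y)=\inf_w\sum_iy_i\ell(w;z_i),\qquad\Psi(y)=\frac{|y|}{n}\Phi(\mathbf 1)-\Phi(y).$$

The function $\Psi$ is finite, convex and positively homogeneous, and $\Psi(\mathbf 1)=0$. Consequently,

$$\Psi(y+c\mathbf 1)\le\Psi(y)\quad\text{for }c\ge0. \tag{8}$$

Let $X$ have i.i.d. standard exponential coordinates, and set $D=\mathbb E\Psi(X)$. By Jensen's inequality, $D\ge0$.

*Step 1: $D\le300\,n\,U\psi$.* Put $\lambda=127$ and $\kappa=128$. Given $X$, draw an infinite i.i.d. sequence of indices with law $X/|X|$, and an independent $K\sim\mathrm{Poisson}(\lambda|X|)$. Observe the first $K$ indices, and let $\xi$ be their count vector. Given $X$, the $\xi_i$ are independent Poisson variables with means $\lambda X_i$. The posterior mean of $X$ is therefore $(\mathbf 1+\xi)/\kappa$.

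If $K\ge m$, let $\tilde w$ be the output of $A$ on the first $m$ observations. Otherwise, let $\tilde w$ be a fixed model $w_1$ with $\sum_i\ell(w_1;z_i)\le\Phi(\mathbf 1)+\zeta$, where $\zeta>0$. Conditioning on the observations gives

$$\mathbb E\,\Phi\big((\mathbf 1+\xi)/\kappa\big)\le\mathbb E\sum_iX_i\ell(\tilde w;z_i).$$

The direction $X/|X|$ is independent of $(|X|,K)$. Under the weights $X/|X|$, the expected excess risk of $w_1$ is at most $(D+\zeta)/n$. Since excess risks are non-negative, the assumption on $A$ yields

$$\mathbb E\sum_iX_i\ell(\tilde w;z_i)-\mathbb E\Phi(X)\le n\,U\psi+\pi(D+\zeta),$$

where, using $|X|\sim\mathrm{Gamma}(n,1)$,

$$\pi=\frac{\mathbb E[|X|1\{K<m\}]}{n}=\sum_{j<m}\binom{n+j}{j}\frac{\lambda^j}{\kappa^{n+1+j}}\le\frac{\binom{n+m}{n+1}}{\kappa^{n+1}}\le\frac{32^n}{128^{n+1}}\le\frac1{2048}.$$

Both $X$ and $(\mathbf 1+\xi)/\kappa$ have mean $\mathbf 1$. Letting $\zeta\to0$, we obtain

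$$D-\kappa^{-1}\mathbb E\Psi(\mathbf 1+\xi)\le n\,U\psi+D/2048. \tag{9}$$

We now couple $\xi$ and $X$ differently. The $\xi_i$ are i.i.d. geometric, so they can be realized as $\xi_i=\lfloor X_i/a\rfloor$ with $a=-\log(1-1/\kappa)$. By memorylessness, $\mathbb E[X\mid\xi]=a\xi+b\mathbf 1$ for a constant $b\in(0,a)$. Jensen's inequality and (8) give

$$a\,\mathbb E\Psi(\mathbf 1+\xi)\le\mathbb E\Psi(a\xi+b\mathbf 1)\le D .$$

Since $a\kappa\ge1+1/256$, the left side of (9) is at least $D/257$. This proves the claim.

*Step 2: the out-of-bag loss.* Draw $m$ indices uniformly with replacement, and let $J$ be the set of indices drawn. Define

$$y=\mathbf 1+\Big(\mathbf 1_J-\frac{|J|}{n}\mathbf 1\Big).$$

We claim that $\mathbb E\Psi(y)\le D$. If $|J|=n$, then $\Psi(y)=0$. Given $|J|=j<n$, the set $J$ is uniform, so we may realize it as the positions of the $j$ largest coordinates of $X$. Then

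$$\mathbb E[X\mid J]=\mathbf 1+c\Big(\mathbf 1_J-\frac jn\mathbf 1\Big),$$

where $c$ is the expected average of the top $j$ coordinates minus the expected average of the others. Memorylessness gives $c\ge1$. Thus $y$ is a convex combination of $\mathbf 1$ and $\mathbb E[X\mid J]$, and the claim follows from Jensen's inequality.

Let $x_i$ be the loss at $z_i$ of $A$ run on the drawn points. Let $G=\sum_ix_i-\Phi(\mathbf 1)$. Then $G\ge0$ and $\mathbb EG\le n\,U\psi$. Moreover,

$$\sum_{i\notin J}x_i=\Big(2-\frac{|J|}n\Big)\sum_ix_i-\sum_iy_ix_i\le\Big(1-\frac{|J|}n\Big)\Phi(\mathbf 1)+2G+\Psi(y).$$

Each index is missed with probability $p=(1-1/n)^m\ge4^{-4}$. Given $i\notin J$, the draws are uniform on $U^{-i}$. Taking expectations gives

$$p\sum_i\ell(\bar A(U^{-i});z_i)\le p\,\Phi(\mathbf 1)+302\,n\,U\psi .$$

Dividing by $pn$ completes the proof. □

Suppose that the assumption of Lemma 1 holds with $\psi\equiv\epsilon$. Averaging over $U\sim Q^n$ then gives

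$$R_Q^*\le\mathbb E\,R_U^*+C\epsilon\qquad\text{for }Q\in\mathcal P,\ n\ge\max(2,m/4). \tag{10}$$

**Lemma 2.** *Let $A$ be as in Lemma 1. Let $S_0$ be a fixed sample of size $2n$ with $n\ge m/4$, and let $(T,V)$ be a uniform split of $S_0$ into halves. Then*

$$\mathbb E\,R_V(\bar A(T))\le R^*_{S_0}+C\,S_0\psi,\qquad\mathbb E\,\mathcal E_V(\bar A(T))\lesssim S_0\psi .$$

*Proof.* Form $U$ by adding a uniform point of $V$ to $T$. Then $U$ is a uniform subsample of size $n+1$, and the added point is uniform in $U$. The first bound follows from Lemma 1, because $\mathbb ER_U^*\le R^*_{S_0}$ and $\mathbb E\,U\psi=S_0\psi$.

For the second bound, symmetry and the first bound give

$$\mathbb ER_V^*=\mathbb ER_T^*\ge\mathbb ER_T(\bar A(T))-S_0\psi\ge2R^*_{S_0}-\mathbb ER_V(\bar A(T))-S_0\psi\ge R^*_{S_0}-(C+1)S_0\psi .$$

Subtract this from the first bound. □

The next lemma is the conditioning argument of Csiszár (1984). It turns a rare event into a small shift of the distribution.

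**Lemma 3.** *Let $V\sim P_\circ^n$, where $P_\circ\in\mathcal P$, $n\ge N/4$, and $\psi\le\tau$ holds $P_\circ$-almost surely. Let $\mathcal A$ be an event of probability at least $e^{-xq}$, and let $Q$ be the conditional mean of the empirical distribution of $V$ given $\mathcal A$. Then $Q\in\mathcal P$ and*

$$H^2(P_\circ,Q)\le4xt,\qquad Q\psi\le2P_\circ\psi+8xt\tau .$$

*Proof.* We have $Q\le e^{xq}P_\circ$, so $Q\in\mathcal P$. The conditional law of $V$ has relative entropy at most $xq$ with respect to $P_\circ^n$. Superadditivity and convexity of relative entropy give $H^2(P_\circ,Q)\le\mathrm{KL}(Q\|P_\circ)\le xq/n$. For the last bound, integrate $\psi$ against $dQ\le2\,dP_\circ+2(\sqrt{dQ}-\sqrt{dP_\circ})^2$. □

## B Proofs for Section 2

### B.1 Proof of Theorem 1

**(a) implies (c).** We use $(1-s)^{1/s}\ge1/4$. If $P=(1-s)Q+s\delta_z$, then $P^N\ge(1-s)^NQ^N\ge2^{-q}Q^N$. Therefore

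$$\mathbb E_{Q^N}\mathcal E_P(A(S))\le\big(\mathbb E_{Q^N}\mathcal E_P(A(S))^q\big)^{1/q}\le2\Gamma(P).$$

If $H^2(P,Q)\le t$, Le Cam's inequality shows that the measure $P^N\wedge Q^N$ has mass at least $\frac12(1-t/2)^{2N}\ge\frac12 4^{-q}$. For every $S$ we have $\Delta(P,Q)\le\mathcal E_P(A(S))+\mathcal E_Q(A(S))$. Taking $L_q$-norms under $P^N\wedge Q^N$ gives $\Delta(P,Q)\le8(\Gamma(P)+\Gamma(Q))$.

**(b) implies (c).** If $P=(1-s)Q+s\delta_z$, then $H^2(P,Q)\le t$ by (5). Also $Q\psi\le2P\psi$, so $\Gamma(Q)\le2\Gamma(P)$. This gives (2) with $3\Gamma$. Evaluating $\mathcal E_P+\mathcal E_Q$ at $\bar A(Q)$ gives (3) with $3\Gamma$.

**Reduction to linear rates.** From now on, assume (c). The function $g$ is the infimum of its affine majorants $x\mapsto a+bx$ with $a>0$ and $b\ge0$. It suffices to prove (a) and (b) for each majorant, with algorithms that do not depend on it. For (b), the infimum of the resulting bounds is a constant times

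$$2g\big((P\psi+Q\psi)/2\big)\le2(\Gamma(P)+\Gamma(Q)).$$

Rename $a+b\psi$ as $\psi$. The points deleted by Algorithm 1 still have the largest values of $\psi$. We may thus assume that $\Gamma(P)=P\psi$ and $\psi>0$.

Condition (2) implies that $\bar A(Q)$ has finite $Q$-risk and finite loss at every point. For every hypothesis $v$ with finite $Q$-risk, it gives

$$(1-s)\big[R_Q(\bar A(Q))-R_Q(v)\big]+s\big[\ell(\bar A(Q);z)-\ell(v;z)\big]\le(1-s)Q\psi+s\psi(z).$$

Integrating over $z\sim Q$ gives the first bound below. Using $R_Q(\bar A(Q))\ge R_Q^*$ gives the second:

$$\mathcal E_Q(\bar A(Q))\le Q\psi,\qquad \ell(\bar A(Q);z)\le\ell(v;z)+\psi(z)+\frac{2\,(Q\psi+\mathcal E_Q(v))}{t}. \tag{11}$$

In particular, Lemmas 1 and 2 apply with $m=N$.

The following lemma transfers excess risk between distributions. It needs only a one-sided comparison of losses, which takes the place of boundedness.

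**Lemma 4.** *Assume (c) with $\Gamma(P)=P\psi$. Let $P,Q\in\mathcal P$, $L=1+H^2(P,Q)/t$, and $\sigma=P\psi+Q\psi$.*

*(i) $\Delta(P,Q)\le2L^2\sigma$.*

*(ii) If hypotheses $w,v$ satisfy $\ell(w;\cdot)\le\ell(v;\cdot)+\psi+B/t$ with $B\ge0$, then*

$$\mathcal E_P(w)\lesssim\mathcal E_Q(w)+\mathcal E_P(v)+\mathcal E_Q(v)+LB+L^2\sigma .$$

*(iii) $\mathcal E_P(\bar A(Q))\lesssim L^3\sigma$.*

*Proof.* (i) Apply (6) with $K=\lfloor L\rfloor$. By (5), every pair on its right side satisfies $H^2\le t$. By (3), each such pair has gap at most $2\sigma$.

(ii) We may assume that the right side is finite. Write $H^2=H^2(P,Q)$. Let $r=\min(dP/dQ,2)$, using the absolutely continuous part of $P$. Then $\nu=P-rQ$ satisfies $0\le\nu\le P$ and has mass $\theta=1-Qr$. The elementary inequalities

$$(x-2y)_+\le2(\sqrt x-\sqrt y)^2,\qquad(\min(x,2)-1)^2\le6(\sqrt x-1)^2$$

give $\theta\le2H^2$ and $Q(r-1)^2\le6H^2$.

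Put $h=(r-Qr)/2$ and $Q_\pm=(1\pm h)Q$. Since $|h|\le1$ and $Qh=0$, both $Q_\pm$ belong to $\mathcal P$. Furthermore,

$$H^2(Q_+,Q_-)\le2Qh^2\le3H^2,\qquad P=(1-\theta)Q+Q_+-Q_-+\nu .$$

By (i), $\Delta(Q_+,Q_-)\lesssim L^2\sigma$. Let $F=\ell(w;\cdot)-\ell(v;\cdot)$. Using (4) for the two middle terms, we obtain

$$\begin{aligned}
(1-\theta)QF&\le\mathcal E_Q(w),\\
Q_+F&\le\mathcal E_{Q_+}(w)\le2\mathcal E_Q(w)+\Delta(Q_+,Q_-),\\
-Q_-F&\le\mathcal E_{Q_-}(v)\le2\mathcal E_Q(v)+\Delta(Q_+,Q_-),\\
\nu F&\le P\psi+\theta B/t\le\sigma+2LB .
\end{aligned}$$

Add these bounds and use $\mathcal E_P(w)=\mathcal E_P(v)+PF$.

(iii) By (i), some $v$ has $\mathcal E_P(v)+\mathcal E_Q(v)\le3L^2\sigma$. By (11), part (ii) applies to $w=\bar A(Q)$ with $\mathcal E_Q(w)\le\sigma$ and $B\lesssim L^2\sigma$. □

**(c) implies (b).** This is Lemma 4(iii) with $L\le2$.

**(c) implies (a).** Let $\hat w$ be the output of Algorithm 1. Note that $4q\le k\le6q$ and $n\ge N/4$.

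*Step 1: trimming.* Break ties with i.i.d. uniform marks, and condition on the $k$ deleted points and their marks. Let $\tau$ be the smallest deleted value of $\psi$. Let $\beta$ be the probability that a fresh marked point ranks above the lowest deleted point. Unconditionally, $\beta\sim\mathrm{Beta}(k,N-k+1)$.

Conditionally, $S_0$ is i.i.d. from the law $P_\circ$ of a point that ranks below the deleted ones. We have $P\ge(1-\beta)P_\circ$, and

$$\psi\le\tau\ \ P_\circ\text{-a.s.},\qquad P_\circ\psi\le P\psi,\qquad H^2(P,P_\circ)\le2\beta .$$

Define

$$\eta=P\psi+t\tau,\qquad\Lambda=1+\beta/t,\qquad u=\bar A(P_\circ).$$

Lemma 4(iii) gives $\mathcal E_P(u)\lesssim\Lambda^3\eta$.

All probabilities and norms in Steps 2–4 are conditional. For any one split, $T$ and $V$ are independent samples from $P_\circ^n$. Let $x\ge1$, and let $Q$ be any distribution produced by Lemma 3. That lemma, Lemma 4(iii), and the triangle inequality for $H$ give

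$$Q\psi\lesssim x\eta,\qquad\mathcal E_Q(u)\lesssim x^4\eta,\qquad1+H^2(P,Q)/t\lesssim\Lambda x. \tag{12}$$

*Step 2: three empirical quantities.* Let $e_*=\min_j\mathcal E_{V_j}(\bar A(T_j))$. We show that

$$\|S_0\psi\|_{2q}+\|\mathcal E_{S_0}(u)\|_{2q}+\|e_*\|_{2q}\lesssim\eta. \tag{13}$$

If $\{V\psi>y\}$ has probability at least $e^{-xq}$, the associated $Q$ satisfies $y\le Q\psi\lesssim x\eta$. Hence $V\psi/\eta$ is light-tailed. The same holds for $T$, which bounds the first term.

Next fix $T$ and put $w=\bar A(T)$. If $\{R_V(u)-R_V(w)>y\}$ has probability at least $e^{-xq}$, the associated $Q$ satisfies

$$y\le R_Q(u)-R_Q(w)\le\mathcal E_Q(u)\lesssim x^4\eta .$$

Thus $(R_V(u)-R_V(\bar A(T)))_+/\eta$ is light-tailed. By Lemma 2,

$$\mathcal E_{S_0}(u)\le\mathbb E\big[R_V(u)-R_V(\bar A(T))\,\big|\,S_0\big]+C\,S_0\psi .$$

Jensen's inequality now bounds the second term.

Finally, given $S_0$, the $k$ validation scores are independent and non-negative. By Lemma 2, each has mean at most $C\,S_0\psi$. Markov's inequality gives $\mathbb P(e_*>yC\,S_0\psi\mid S_0)\le y^{-k}$. By (7), $\|e_*\|_{2q}\lesssim\|S_0\psi\|_{2q}$, which proves (13).

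*Step 3: validation of one split.* Fix $T$. Put $w=\bar A(T)$ and $B=2(T\psi+\mathcal E_T(u))$. Applying (11) to the empirical distribution of $T$ gives

$$\ell(w;\cdot)\le\ell(u;\cdot)+\psi+B/t .$$

In particular, $\mathcal E_P(w)$ is finite.

Suppose that $\{\mathcal E_V(w)\le y\}$ has probability at least $e^{-xq}$. On this event, $R_V(w)\le R_V(v)+y$ for every model $v$. The associated $Q$ therefore satisfies $\mathcal E_Q(w)\le y$. Lemma 4(ii) with $v=u$, together with (12), gives

$$\mathcal E_P(w)\le C_1\Lambda^3x^4(\eta+B+y) \tag{14}$$

for a universal constant $C_1$. It follows that

$$Y=\frac{\mathcal E_P(w)}{\Lambda^3(\eta+B+\mathcal E_V(w))}$$

is light-tailed. This is clear if $\mathcal E_P(w)=0$. Otherwise, $Y>2C_1x^4$ implies $\mathcal E_V(w)\le y$ for

$$y=\frac{\mathcal E_P(w)}{2C_1\Lambda^3x^4}-\eta-B .$$

This $y$ violates (14), so the event has probability less than $e^{-xq}$.

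*Step 4: the selected split.* For any split, (4) and (11) give

$$\mathcal E_T(u)\le2\mathcal E_{S_0}(u)+\Delta(T,V)\le2\mathcal E_{S_0}(u)+T\psi+\mathcal E_V(\bar A(T)).$$

Also $T\psi\le2S_0\psi$. Writing $Y_j$ for the variable of Step 3 on the $j$-th split, we get

$$\mathcal E_P(\hat w)\lesssim\Lambda^3\Big(\max_{j\le k}Y_j\Big)\big(\eta+S_0\psi+\mathcal E_{S_0}(u)+e_*\big).$$

We have $\|\max_jY_j\|_{2q}\le k^{1/(2q)}\|Y_1\|_{2q}\lesssim1$. By Cauchy–Schwarz and (13), the conditional $L_q$-norm of $\mathcal E_P(\hat w)$ is at most $C\Lambda^3\eta$.

*Step 5: removing the conditioning.* For integers $p\ge1$, we have $\mathbb E\beta^p\le((k+p)/N)^p$. Taking $p=\lceil6q\rceil$ gives $\|\Lambda\|_{6q}\lesssim1$. Markov's inequality and a union bound give

$$\mathbb P(t\tau>y\,P\psi)\le\binom Nk\Big(\frac ty\Big)^k\le\Big(\frac{eq}{ky}\Big)^k\le y^{-k}.$$

By (7), $\|\eta\|_{2q}\lesssim P\psi$. Therefore

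$$\|\mathcal E_P(\hat w)\|_q\lesssim\|\Lambda\|_{6q}^3\,\|\eta\|_{2q}\lesssim P\psi .$$

Averaging the output over the marks and splits can only reduce this norm. This proves Theorem 1. □

### B.2 Proof of Corollary 1

For every hypothesis $w$, the Cauchy–Schwarz inequality gives

$$\mathcal E_P(w)\le\mathcal E_Q(w)+\int G\,|dP-dQ|\le\mathcal E_Q(w)+H(P,Q)\sqrt{2PG^2+2QG^2}.$$

Hence $A$ is $(t,\Gamma)$-shift stable with $\Gamma(P)=(\epsilon+\sqrt{2t})\sqrt{PG^2}$. Apply Theorem 1. □

### B.3 Proof of Theorem 2

The lower bound follows from Theorem 1 and $\varepsilon_q\ge\varepsilon_1$. The example showing sharpness is given in Appendix C.2.

For the upper bound, write $\omega=\omega(t)$. We may assume that $\omega$ and $\varepsilon_1(N)$ are finite. Fix $\epsilon>\varepsilon_1(N)$ and an algorithm $A$ with expected excess risk at most $\epsilon$. Subtracting a function of $z$ from the loss does not change excess risks. We may therefore assume that $\inf_w\ell(w;z)=0$ for all $z$.

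*Step 1: gaps along a segment.* Fix finitely supported $Q$ and $\nu$. Let $P_x=(1-x)Q+x\nu$ and $\Delta[x,y]=\Delta(P_x,P_y)$. We claim that

$$\Delta[0,x]\lesssim x\,\omega/t\qquad\text{for }x\in(s,1/2]\cup\{1\}. \tag{15}$$

If $x,y\in[\rho,1-\rho]$, then $P_x\ge\rho(Q+\nu)$, and so

$$H^2(P_x,P_y)\le\int\frac{(dP_x-dP_y)^2}{dP_x}\le\frac{2(x-y)^2}{\rho}.$$

Applying (6) to such an interval with $K=\lceil|x-y|\sqrt{2/(\rho t)}\rceil$ gives

$$\Delta[x,y]\lesssim\Big(1+\frac{(x-y)^2}{\rho t}\Big)\omega .$$

Now use the identity

$$\Delta[0,x]=\Delta[0,x/2]+2\Delta[x/4,3x/4]+\Delta[x/2,x].$$

For $s<x\le1/2$, the last two terms are at most $Cx\omega/t$. For $x\le s$, we have $\Delta[0,x]\le\omega$ by (5). Summing a geometric series proves (15) for $x\le1/2$. The same identity, with the symmetry between $Q$ and $\nu$, gives the case $x=1$.

*Step 2: the optimal risk is bounded.* By (15), every pair of finitely supported distributions has gap at most $C\omega/t$. If a sample $U$ has halves $U'$ and $U''$, then

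$$R_U^*=\tfrac12\big(R^*_{U'}+R^*_{U''}+\Delta(U',U'')\big).$$

Single points have optimal risk zero. By induction, $R_U^*\lesssim j\omega/t$ for samples of size $2^j$. Choose $2^j\in[N,2N)$ and apply (10). This gives

$$R_\nu^*\lesssim\epsilon+(\omega/t)\log N .$$

*Step 3: the cost of adding mass $s$.* The function $\chi(x)=R^*_{P_x}-(1-x)R_Q^*-xR_\nu^*$ is concave and vanishes at $0$ and $1$. It satisfies

$$\frac{\chi(x/2)}{x/2}=\frac{\chi(x)}x+\frac{\Delta[0,x]}x .$$

Iterate this from $x=1$ down to the first power of $1/2$ that is at most $s$. There are $O(\log N)$ steps, and each adds at most $C\omega/t$ by (15). Since $\chi(x)/x$ is nonincreasing, $\chi(s)\lesssim\omega\log N$. Together with Step 2, this shows that

$$R^*_{(1-s)Q+s\nu}\le(1-s)R_Q^*+\eta_0,\qquad\eta_0=C(\epsilon+\omega\log N), \tag{16}$$

for all finitely supported $Q$ and $\nu$.

*Step 4: protection against a missing point.* We claim that for every hypothesis $w$, some hypothesis $w'$ satisfies

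$$(1-s)\ell(w';y)+s\,\ell(w';z)\le(1-s)\ell(w;y)+\eta_0\qquad\text{for all }y,z\in\mathcal Z. \tag{17}$$

Take finitely many pairs $(y,z)$ with $\ell(w;y)<\infty$. Consider the convex set of hypotheses that have finite loss at all points involved. A fully supported distribution on these pairs has marginals $Q$ and $\nu$. By (16), the infimum of the average violation of (17) is at most zero. This infimum is concave in the distribution, so the same holds for distributions that are not fully supported.

The finite-dimensional minimax theorem now shows that these constraints can be met with arbitrarily small slack. The set of hypotheses is weakly compact, and each constraint is closed by lower semicontinuity. The finite intersection property gives (17).

Replace each output $A(S)$ by a corresponding $w'$. This is measurable because $\mathcal Z$ is countable. For $Q\in\mathcal P$ and $P=(1-s)Q+s\delta_z$, we have $R_P^*\ge(1-s)R_Q^*$. Integrating (17) over $y\sim Q$ therefore gives $\mathcal E_P(w')\le\mathcal E_Q(A(S))+\eta_0$. Thus condition (c) holds with the constant rate $\epsilon+\eta_0+\omega$. Apply Theorem 1 and let $\epsilon\downarrow\varepsilon_1(N)$. □

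## C Proofs for Section 3

### C.1 The Upper Bound in Theorem 3

We verify condition (c). By passing to its affine hull, we may assume that $\mathcal W$ has nonempty interior. Put $f_z(w)=e^{-\alpha\ell(w;z)}$. This function is concave, non-negative and positive at $w_0$, so it is positive on the interior of $\mathcal W$. Risk minimizers exist by compactness and Fatou's lemma.

*Step 1: the two-point condition.* Let $v$ and $v'$ minimize $R_P$ and $R_Q$. Let $p$ and $p'$ be densities of $P$ and $Q$ with respect to a common measure. Evaluating at $(v+v')/2$ and using concavity gives

$$\alpha\Delta(P,Q)\le\int\Big[p\log\frac{2f_z(v)}{f_z(v)+f_z(v')}+p'\log\frac{2f_z(v')}{f_z(v)+f_z(v')}\Big].$$

The integrand is at most

$$p\log\frac{2p}{p+p'}+p'\log\frac{2p'}{p+p'}\le\frac{(p-p')^2}{p+p'}\le2(\sqrt p-\sqrt{p'})^2 .$$

Hence

$$\omega(t)\le2t/\alpha. \tag{18}$$

*Step 2: the expected risk.* We use exponential weights with a volume argument, in the manner of Blum & Kalai (1999) and Hazan et al. (2007). Fix $2\le n\le N/2$. Let $\pi_i$ be the distribution on $\mathcal W$ with density proportional to $\prod_{j\le i}\sqrt{f_{Z_j}(w)}$, and let $\bar w_i$ be its mean. Let $A(S)$ be the uniform mixture of $\bar w_n,\dots,\bar w_{2n-1}$.

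Suppose that $S\sim Q^N$, and let $w^*$ minimize $R_Q$. Define

$$r_w(z)=\frac{f_z(w)}{f_z(w^*)},\qquad x_w=\sqrt{r_w}-1,\qquad a(w)=-Qx_w .$$

Optimality and concavity give $Q\log(1-\lambda+\lambda r_w)\le0$ for $\lambda\in(0,1)$. Divide by $\lambda$ and let $\lambda\downarrow0$. Monotone convergence gives $Qr_w\le1$. Consequently $Qx_w^2\le2a(w)$, and in particular $a(w)\ge0$.

Put $M_i=\int_{\mathcal W}\prod_{j\le i}\sqrt{r_w(Z_j)}\,dw$. Concavity of $\sqrt{f_z}$ gives

$$\frac\alpha2\big[\ell(\bar w_i;Z_{i+1})-\ell(w^*;Z_{i+1})\big]\le\log M_i-\log M_{i+1}.$$

Summing and taking expectations,

$$\frac{\alpha n}2\,\mathbb E\,\mathcal E_Q(A(S))\le\mathbb E\log M_n-\mathbb E\log M_{2n}.$$

By Jensen's inequality, $\mathbb E\log M_n\le\log\int(1-a(w))^n\,dw\le\log\int e^{-na(w)}dw$.

To bound $M_{2n}$ from below, restrict its integral to $\frac34w^*+\frac14\mathcal W$. Concavity gives

$$M_{2n}\ge4^{-d}\int_{\mathcal W}\prod_{j\le2n}\big(1+x_w(Z_j)/4\big)\,dw .$$

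Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we have $Q\log(1+x_w/4)\ge-3a(w)/8$. The functional $F\mapsto\log\int e^F$ is convex, so

$$\mathbb E\log M_{2n}\ge-d\log4+\log\int e^{-3na(w)/4}dw .$$

Combining the bounds and using $a\ge0$,

$$\mathbb E\,\mathcal E_Q(A(S))\le\frac{3d}{\alpha n}. \tag{19}$$

*Step 3: the loss at an unseen point.* Fix $z$ and $v\in\mathcal W$ with $R_Q(v)<\infty$ and $\ell(v;z)<\infty$. Let $S_i=(Z_1,\dots,Z_i)$, and put

$$\Theta(w)=\frac\alpha2\sum_{j\le i}\ell(w;Z_j),\qquad b_i=\Theta(v)-\inf\Theta=\frac{\alpha i}2\mathcal E_{S_i}(v),\qquad\lambda=\frac1{d+1+b_i}.$$

The function $\Theta$ is convex, and $\pi_i$ has density proportional to $e^{-\Theta}$. At the point $(1-\lambda)w+\lambda v$, we have $f_z\ge\lambda f_z(v)$ and $\Theta\le\Theta(w)+\lambda b_i$. Jensen's inequality and a change of variables give

$$f_z(\bar w_i)\ge\int f_z\,d\pi_i\ge(1-\lambda)^de^{-\lambda b_i}\lambda f_z(v)\ge\frac{f_z(v)}{e^2(d+1+b_i)}.$$

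The algorithm uses at most $2n$ samples. For $n\le i<2n$, (10) and (19) therefore give $\mathbb Eb_i\le\alpha n\,\mathcal E_Q(v)+Cd$. By concavity of the logarithm,

$$\mathbb E\,\ell(A(S);z)-\ell(v;z)\le\frac1\alpha\log\Big(Cd\Big(1+\frac{\alpha n\,\mathcal E_Q(v)}d\Big)\Big)\le\frac{\log(Cd)}\alpha+\frac nd\,\mathcal E_Q(v).$$

For $P=(1-s)Q+s\delta_z$, it follows that

$$\mathbb E\,R_P(A(S))-R_P(v)\le\frac{3d}{\alpha n}+\frac{s\log(Cd)}\alpha+\Big(\frac{sn}d-(1-s)\Big)\mathcal E_Q(v).$$

Choose $n=\lfloor\min(N/2,\,dN/q)\rfloor$. Then $n\ge6$ and $sn/d\le1/2$, so the last term is non-positive. The other two terms are at most $C(d+q\log(2d))/(\alpha N)$.

Taking the supremum over $v$ and using (18) verifies condition (c). Apply Theorem 1 and replace the resulting hypothesis by its mean. □

### C.2 The Lower Bounds in Theorems 2 and 3

We use the relative-entropy problem studied by Mourtada (2025). Let $\mathcal Z=\{0,\dots,d\}$, let $\mathcal W$ be the $d$-dimensional simplex of distributions on $\mathcal Z$, and let $\ell(w;z)=-\alpha^{-1}\log w(z)$. Then $\alpha\mathcal E_P(w)=\mathrm{KL}(P\|w)$. By convexity, hypotheses may be replaced by their means.

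Take $Q=\delta_0$. For any $w$, some $z\ge1$ has $w(z)\le(1-w(0))/d$. For $P=(1-s)\delta_0+s\delta_z$, non-negativity of binary relative entropy gives

$$\mathrm{KL}(P\|w)\ge(1-s)\log\frac{1-s}{w(0)}+s\log\frac{sd}{1-w(0)}\ge s\log d .$$

Applying this to the mean of $\bar A(Q)$ shows that $\mu_q(N)\ge s\log d/\alpha$.

For the same pair, $\alpha\Delta(P,Q)$ is a second difference of the Shannon entropy. The symbol $z$ contributes $s\log2$ to it, and the symbol $0$ contributes a non-negative amount. Thus $\omega(t)\ge s\log2/\alpha$. By Theorem 1,

$$\varepsilon_q(N)\gtrsim\frac{q\log(2d)}{\alpha N}. \tag{20}$$

For $N\ge d$, the minimax expected $\ell_1$ error in estimating a distribution on $d+1$ symbols is at least a universal constant times $\sqrt{d/N}$ (see, e.g., Han et al., 2015). Pinsker's and Jensen's inequalities then give $\varepsilon_q(N)\ge\varepsilon_1(N)\gtrsim d/(\alpha N)$. This completes the proof of Theorem 3.

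Finally, take $\alpha=1$ and $d=q=\lfloor\sqrt N\rfloor$. This problem satisfies the assumptions of Theorem 2. By (18), and by (19) with $n=\lfloor N/2\rfloor$, we have $\varepsilon_1(N)+\omega(q/N)\lesssim q/N$. By (20), $\varepsilon_q(N)\gtrsim(q/N)\log N$. This completes the proof of Theorem 2. □

## D Other Related Work

**Stability and its converse.** Shalev-Shwartz et al. (2010) proved that, for bounded losses, learnability is equivalent to the existence of a stable asymptotic empirical minimizer. Their conversions lose polynomial factors in the rate. We take from them the idea of applying a distribution-free learner to an empirical distribution. Abou-Moustafa & Szepesvári (2019) derived exponential leave-one-out bounds from $L_q$-stability. Soloff et al. (2024) showed that bagging stabilizes bounded predictions, and Chakraborty et al. (2026) studied the statistical cost of stability constraints.

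**Boosting the confidence.** The method of Schapire (1990) trains on about $\log(1/\delta)$ disjoint subsamples and selects one output by validation. Mehta (2017) and Yuan & Li (2022) refined its analysis. It divides the training size by $\log(1/\delta)$. Aden-Ali et al. (2023) and Dughmi et al. (2024) avoid this cost for bounded losses by starting from a worst-case leave-one-out guarantee. Larsen (2023) proved that bagging is optimal for realizable binary classification. In Algorithm 1, the selection step resembles bumping (Tibshirani & Knight, 1999), and the deletion step follows the trimmed mean (Lugosi & Mendelson, 2021). The random weights in Lemma 1 are those of the Bayesian bootstrap (Rubin, 1981).

**Robustness and large deviations.** Van Parys et al. (2021) showed that optimization over relative-entropy balls is optimal under an asymptotic requirement on the error exponent. Donoho & Liu (1991) used the Hellinger modulus to characterize rates for estimating linear functionals over convex families. Theorem 1 shares their view of statistical error as a small perturbation of the distribution. It holds at each finite sample size, with constants that do not depend on the loss or the data space.
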